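# Secure estimation by probing for saturated Lur'e-type systems whose meters can falsify both voltage and power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure observers for inverter-based distribution grids tolerate attacks on fewer than half of the voltage meters, but they trust an input computed from the customers' powers. We remove this trust. The plant is a sampled Lur'e-type system with a stable linear part, generic coupling, and known piecewise smooth saturating nonlinearities that each have a corner. Its $N$ inputs are unknown and bounded with their first two derivatives. On a linearized line feeder, one meter that falsifies both voltage and power defeats every passive estimator. We therefore add a scalar probing signal, which must reach saturation but may be active for an arbitrarily small fraction of the time. For small noise level $\nu$ and inter-sample bound $\bar T$, a public periodic signal lets any single honest meter determine all $N$ voltages in polynomial time, with error $O(\sqrt\nu+\bar T)$. A median then tolerates any fixed attacked minority. On line feeders, no fixed public signal improves this fraction or the order $\sqrt\nu$. With private pulse widths, synchronous sampling with comparable gaps, and $\nu\le\bar T^2$, one genuine packet in every $J$ sampling times suffices with high probability, for any fixed $J$. This holds even if the attacker knows the inputs and reads the exact state at every sampling time.

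## 1. Introduction

A secure estimator has an error bound that does not depend on what an attacker writes into the measurements. Chong et al. (2020) designed one for low-voltage grids with droop-controlled inverters, and Gootzen and Chong (2026) adapted it to nonuniformly sampled packets. Both use a bank of observers and require an honest majority, as in the linear theory of Fawzi et al. (2014).

Both also treat the plant input $u$ as known. In the grid, $u$ is computed from every customer's power, which is normally reported by the same meter as the voltage. We ask how many meters may lie when they can lie about both.

Discarding the power reports leaves $N$ unknown inputs and fewer than $N$ honest outputs. Linear unknown-input observers need at least as many outputs as independent unknown inputs (Hautus, 1983). Passive monitoring is also exposed to false data injection (Liu et al., 2011) and load redistribution (Yuan et al., 2011). Load bounds give voltage intervals from a few trusted meters (Zhang et al., 2026), but not the voltages themselves.

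We use the corners of the droop curves. When the common set-point is swept quickly, each inverter crosses a corner at a level fixed by its own voltage, and every meter registers the crossing. A second, slower waveform moves the voltages along parabolas of different curvatures, which shows whose corner is whose.

Several ingredients have precedents. Combes et al. (2016) create virtual measurements by signal injection. Bhela et al. (2019) probe inverters to infer unmetered loads that stay constant during the experiment, without attacks. Corners are located by intersecting lines in the extraction of neural networks (Carlini et al., 2020). Private excitation is the idea behind watermarking (Mo and Sinopoli, 2009; Satchidanandan and Kumar, 2017), which Chen et al. (2026) use against replay in nonlinear plants. Weerakkody and Sinopoli (2016) dispense with an honest majority by secretly switching a linear plant, with known inputs and an attacker who cannot read the outputs.

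Under the assumptions of Section 3, and for small noise and inter-sample times, our contributions are:

- a polynomial-time decoder that recovers all voltages from one meter and no power data, and hence a secure estimator for any fixed attacked minority (Theorem 1);
- a private probing scheme that needs only an arbitrarily small fixed fraction of genuine packets, evenly spread in time, under the further Assumption 5 (Theorem 2);
- lower bounds on line feeders, which show that probing is necessary and that the attack fraction and noise exponent of Theorem 1 are optimal among fixed public signals (Theorem 3).

## 2. Notation

We write $[N]=\{1,\dots,N\}$ and $(s)_+=\max\{s,0\}$. The maximum norm is $|\cdot|$, the vector of ones is $\mathbf 1$, the unit vectors are $e_j$, and $G_i$ is row $i$ of $G$.

The positive constants $c,c_0,c_1,\dots$, and those in $O(\cdot)$, depend only on the plant and on the fixed numbers $L,\vartheta,J,\varrho$ introduced below. The value of $c$ may change between occurrences.

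## 3. Problem statement

For $N\ge2$ customers, consider

$$
\begin{aligned}
\dot x&=Ax+B\phi(m+w\mathbf 1),\qquad m=Cx+u+d,\\
y_i(t_k)&=m_i(t_k)+a_i(t_k)+\eta_i(t_k),
\end{aligned}\tag{1}
$$

where $A,B,C\in\mathbb R^{N\times N}$ and $\phi(m)=(\phi_1(m_1),\dots,\phi_N(m_N))$. Here $d$ is a disturbance, $\eta$ is noise and $a$ is an arbitrary attack. We call the entries of $m$ voltages.

This is the model of Gootzen and Chong (2026) with two changes: $u$ is unknown, and the monitoring center chooses a scalar signal $w$. The center knows $A,B,C,\phi$. Only measurements are attacked.

**Assumption 1.** Each $\phi_j$ is Lipschitz and is constant on each side of some bounded interval. It has a finite, nonzero number of *corners*, that is, points where its derivative jumps. Its derivative is Lipschitz on each interval into which the corners divide $\mathbb R$.

**Assumption 2.** The matrix $A$ is Hurwitz. The matrix $G=CB$ is invertible and has no zero entry. The entries of

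$$g=G\big(\phi(+\infty)-\phi(-\infty)\big)$$

are pairwise distinct.

**Assumption 3.** For known $L>0$ and $\nu\in[0,1]$, we have $|x(0)|,|u(t)|,|\dot u(t)|\le L$, and $\dot u$ is $L$-Lipschitz. The disturbance is measurable, and $|d(t)|,|\eta(t)|\le\nu$.

A triple $(x(0),u,d)$ with these properties is called a *scenario*.

**Assumption 4.** The sampling times satisfy $t_0=0$, $t_k\to\infty$ and $0<t_{k+1}-t_k\le\bar T$.

We seek a signal $w$ and a causal estimate $\hat m$ whose error is small for all scenarios, independently of the attack. Section 5 shows that almost every line feeder with saturated dead-zone droop curves satisfies Assumptions 1 and 2.

## 4. Secure estimator design

### 4.1 Probing signal

Let $\mu=Cx+u$. Since $A$ is Hurwitz and $\phi$ is bounded, $\mu$ is bounded uniformly over all scenarios and all $w$.

For a corner $\kappa$ of $\phi_j$, call $\kappa-\mu_j$ a *corner level* of customer $j$. Fix $S\ge2$ so large that all corner levels lie in $[-S+2,S-2]$ and $w=\pm S$ saturates every $\phi_j$.

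Let $n_\phi$ be the total number of corners and let $Q=8n_\phi^2+1$. Choose any duty cycle $\vartheta\in(0,1/2]$. Given a step duration $H$, set

$$\Delta=\Lambda\sqrt H,\qquad \tau=\Lambda\Delta,\qquad P=Q\tau/\vartheta,$$

where $\Lambda\ge1$ is a constant fixed in Lemma 1.

A *burst* starts at each multiple of $P$ and consists of $Q$ consecutive *frames* of length $\tau$. Frame $q\in[Q]$ has two parts.

- It opens with a *scan*, which devotes one *step* to each *level* $s_n=n\Delta\in[-S,S]$, in increasing order.
- In its second half, $w=S$ for a time $q\tau/(2Q)$, and then $w=-S$.

At all other times $w=0$. In the *public scan*,

$$H=3\max\{\sqrt\nu,\bar T\},$$

and step $n$ holds $w=s_n$ for a time $H$.

### 4.2 Single-meter decoder and selection procedure

A *$j$-parabola* is a function of the frame number of the form

$$\pi(q)=\alpha+\beta q-\frac{\tau g_j}{4Q}q^2 .$$

Let $\kappa_j$ be the smallest corner of $\phi_j$. The packets of each meter are processed separately, with D1–D3 run once per burst.

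**D1. Detect corners.** In each frame, let $r_n$ be the difference quotient of the first and last packets of step $n$. *Mark* $s_n$ if

$$|r_{n+2}-r_{n+1}-r_n+r_{n-1}|\ge\Delta^{3/2}.$$

**D2. Assign them to customers.** For each $j$, search the $j$-parabolas with $\alpha\in\Delta\mathbb Z$, $\beta\in(\Delta/Q)\mathbb Z$ and $|\alpha|,|\beta|\le S$. Keep those that lie within $4\Delta$ of a mark in more than half of the frames. Take one with the smallest $\pi(1)$, and define the coarse estimate $\mu_j^\circ(q)=\kappa_j-\pi(q)$.

**D3. Refine.** Choose a frame $q$ in which all corner levels of $\mu^\circ(q)$ are at least $50Q\Delta$ apart. For each $j$, choose a mark $s_n$ within $20Q\Delta$ of $\kappa_j-\mu_j^\circ(q)$. Intersect the line through $(s_{n-2},r_{n-2})$ and $(s_{n-1},r_{n-1})$ with the line through $(s_{n+2},r_{n+2})$ and $(s_{n+3},r_{n+3})$. If they meet at abscissa $\hat\ell$, record $\kappa_j-\hat\ell$ as the value of $\mu_j$ at the start of step $n$.

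**D4. Extrapolate.** At time $t\ge2P$, use the last two completed bursts. Let $W$ be an antiderivative of $G\phi(\mu^\circ(1)+w\mathbf 1)$, with $\mu^\circ$ from the earlier burst. Let $f_j$ be the affine function for which $f_j+W_j$ takes the two recorded values at the two recorded times. Output $f(t)+W(t)$.

If an operation cannot be carried out, the output is zero. The estimate $\hat m(t)$ is the coordinatewise median of the $N$ outputs.

### 4.3 Convergence analysis

**Theorem 1.** *Let Assumptions 1–4 hold and use the public scan. There are $c,H_0>0$ with the following property. If $H\le H_0$, the output of every unattacked meter is within $c(\sqrt\nu+\bar T)$ of $m(t)$, for all scenarios and all $t\ge2P$. Hence, if the attacked meters form a fixed set of size less than $N/2$,*

$$|\hat m(t)-m(t)|\le c(\sqrt\nu+\bar T),\qquad t\ge2P.\tag{2}$$

*In that case the filter $\dot{\hat x}=A\hat x+B\phi(\hat m+w\mathbf 1)$, started at time $2P$, satisfies*

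$$|\hat x(t)-x(t)|\le c\,e^{-(t-2P)/c}|\hat x(2P)-x(2P)|+c(\sqrt\nu+\bar T).\tag{3}$$

*The meters may use different sampling sequences, each satisfying Assumption 4. The number of arithmetic operations and evaluations of $\phi$ per burst is polynomial in $n_\phi$ and $1/H$.*

**Proof.** See Appendix A.

### 4.4 Private probing

An attacker who knows $w$ can simulate a false scenario. To prevent this, we replace the steps by pulses of secret random widths. A packet is called *genuine* if $|y_i(t_k)-m_i(t_k)|\le\nu$.

**Assumption 5.** For fixed $\varrho\ge1$ and a fixed integer $J\ge1$:

1. Sampling is synchronous, $t_{k+1}-t_k\ge\underline T:=\bar T/\varrho$, and $\nu\le\bar T^2<1$.
2. The scenario and the sampling times are fixed before the widths are drawn.
3. The vector $y(t_{k+1})$ is a measurable function of the scenario, the attacker's own independent randomness, all widths used before $t_k$, and $x(t_{k+1})$.
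4. Any $J$ consecutive sampling times contain at least one genuine packet.

Thus the attacker may act on every meter and choose adaptively which packets to leave alone. It lacks only the widths of the current interval. One honest meter satisfies item 4 with $J=1$.

For a failure probability $\varepsilon\in(0,1)$, put

$$K=J\big\lceil(6N+1)\ln(1/\bar T)+\ln(1/\varepsilon)\big\rceil,\qquad H=K\bar T .$$

The *private scan* starts at the first sampling time of its frame, and each step consists of $K$ sampling intervals. Let $M$ be the number of levels. Each interval of step $n$ begins with $M$ consecutive slots, one per level. The at most 13 levels within $6\Delta$ of $s_n$ get *long* slots, of length $\underline T/26$. The other slots have length $\underline T/(2M)$.

In the slot of level $s_{n'}$, we set $w=s_{n'}$ for a time $\omega_{n'}$ and then $w=0$. All widths $\omega_{n'}$ are independent, each uniform between zero and its slot length.

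A scenario is *consistent* at time $t$ if, under the applied $w$, its voltage is within $\nu$ of at least one packet in every $J$ consecutive sampling times up to $t$. The true scenario is consistent. The estimator returns the voltage $\hat m(t)$ of any consistent scenario.

**Theorem 2.** *Let Assumptions 1–5 hold and use the private scan. There are $c,H_0>0$ with the following property. If $H\le H_0$, then for each $t\ge2P$, with probability at least $1-\varepsilon$, every consistent scenario satisfies*

$$|\hat m(t)-m(t)|\le c\,\bar T\ln\frac1{\varepsilon\bar T}.\tag{4}$$

**Proof.** See Appendix B.

For $\bar T=\sqrt\nu$, this is the order of (2) up to a logarithm.

## 5. Case study: a distribution network with untrusted power reports

### 5.1 Model of the network

Consider a line feeder under the linearized DistFlow model (Baran and Wu, 1989). The state $x_j$ is the reactive power of inverter $j$, and $m_j=\bar v^2-v_j^2$. With line reactances $X_r>0$, service reactances $X_j'\ge0$ and inverter rates $a_{g,j}>0$,

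$$B=-A=\operatorname{diag}(a_{g,j}),\qquad C_{jl}=-2\sum_{r\le\min(j,l)}X_r-2X_j'\delta_{jl}.$$

The input is $u=-Cq_c+u_\rho$. Here $q_c$ holds the reactive loads, and $u_\rho$ accounts for the active powers and the reference and substation voltages. Each $\phi_j$ is a saturated dead zone with $\phi_j(0)=0$ and limits $\pm\bar q_j$.

The signal $w$ is added to the squared set-point sent to the inverters. It therefore causes no jump in any physical voltage. For Theorem 2, this set-point must be hidden from the attacker.

Assumption 1 holds. The matrix $-C$ is positive definite with positive entries, so Assumption 2 reduces to the distinctness of

$$g_j=2\sum_l C_{jl}\,a_{g,l}\,\bar q_l .$$

Since $X_j'$ affects $g_j$ and no other entry, this fails only on a null set of parameters. For the five-customer data of Gootzen and Chong (2026), with equal rates, $g$ is approximately proportional to $(660,1197,1252,1591,1616)$.

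### 5.2 Limits of secure monitoring

We now let each packet also contain its customer's active and reactive powers. An estimator is any function of these packets and of $w$. Its *worst-case error* is the supremum of $\limsup_{t\to\infty}|\hat m(t)-m(t)|$ over scenarios, noise and attacks.

**Theorem 3.** *For every such feeder there is $c>0$, independent of $w$, $\nu$ and the sampling times, such that every estimator has worst-case error at least*

1. *$c$, if $w=0$ and one meter may be attacked, even when $\nu=0$;*
2. *$c\sqrt\nu$, for any fixed measurable $w$, if one meter may be attacked;*
3. *$c$, for any fixed measurable $w$, if $\lceil N/2\rceil$ meters may be attacked.*

**Proof.** Let $b=e_{N-1}-e_N$. The vector $Cb$ is nonzero and supported on the last two customers. Let $(x,m)$ be the solution for the scenario $(0,0,0)$. For $\theta>0$, define

$$m'=m+\theta Cb,\qquad \dot x'=Ax'+B\phi(m'+w\mathbf 1),\quad x'(0)=0 .$$

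The difference $z=x'-x$ is supported on the last two customers, and $|z|,|\dot z|=O(\theta)$.

Take any $\tilde z$ with the same support. The pair $(x',m')$ solves (1) with

$$u'=C(\theta b-\tilde z),\qquad d'=C(\tilde z-z).$$

The reactive loads change by $\tilde z-\theta b$. Thus customers $1,\dots,N-2$ have identical voltages and powers in the two solutions.

Let meter $N$ report the second solution and all other meters the first. These data arise both from the first solution with meter $N$ attacked and from the second with meter $N-1$ attacked. So the worst-case error is at least $\theta|Cb|/2$ whenever $(0,u',d')$ is a scenario.

For item 1, $m=0$ and $z(t)=(I-e^{At})\phi(\theta Cb)$. Take $\tilde z=z$. Then $d'=0$, and $u'$ and its first two derivatives are $O(\theta)$. A small constant $\theta$ is admissible.

For item 2, assume $\nu>0$ and extend $z$ by zero to negative times. Let $\tilde z$ be its convolution with a smooth probability kernel of width $\sqrt\nu$. Then

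$$|u'|,|\dot u'|=O(\theta),\qquad |\ddot u'|=O(\theta/\sqrt\nu),\qquad |d'|=O(\theta\sqrt\nu).$$

So $\theta$ may be a small constant multiple of $\sqrt\nu$.

For item 3, compare instead the scenarios $(0,0,0)$ and $(0,Le_1,0)$. Since $A$ is Hurwitz, $\limsup|x'-x|\le c\limsup|m'-m|$. The identity $Le_1=m'-m-C(x'-x)$ then bounds $\limsup|m'-m|$ below by a positive constant. Let $\lceil N/2\rceil$ meters report one scenario and the rest the other. Either group could be the attacked one. ∎

For line feeders satisfying Assumption 2, this determines the largest number of lying meters for which the error can vanish with $\nu$ and $\bar T$.

| Monitoring | Lying meters tolerated |
|---|---|
| Passive | $0$ |
| Fixed public probing | $\lceil N/2\rceil-1$ |
| Private probing (Assumption 5, error in probability) | $N-1$ |

The last entry cannot be $N$, since the packets could then carry no information.

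**Remark.** The decoder uses its meter only through equation (A.2) below. It therefore also works on any output $C_0x+u_0$ measured with error $O(\nu)$, provided $C_0B$ has no zero entry and $u_0$ is as regular as $u$. The reactive flow at the substation is such an output when $q_c$ has this regularity. With a trusted sensor for that flow, public probing needs no customer meter at all. Theorem 3 and the table concern monitoring from customer meters only.

## 6. Conclusion

When power reports can be forged, passive monitoring of a line feeder tolerates no lying meter. Under Assumptions 1–4, public probing restores the honest-majority guarantee without power data, with the best noise exponent available to fixed public signals. Under Assumption 5, private probing removes the need for a majority.

The results require exact droop curves, uncompromised inverters, and a model that remains valid under fast set-point changes. The constants deteriorate as $N$ grows or the entries of $g$ approach each other, and we have not tested whether the required $H_0$ is practical. For Theorem 2 we claim neither an efficient search nor an optimal rate.

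## Appendix A. Proof of Theorem 1

For every scenario and every $w$,

$$\dot\mu=p+G\phi(\mu+w\mathbf 1)+O(\nu),\qquad p:=CAx+\dot u.\tag{A.1}$$

The functions $x,\mu,p$ are uniformly bounded and uniformly Lipschitz.

The three lemmas below apply to both scans. In both, $\nu\le H^2$, and the scan ends within a time $(2S/\Delta+2)H=O(\Delta/\Lambda^2)$ of the start of its frame. We take $H$ small throughout. In particular, distinct corners of any one $\phi_j$ are more than $100Q\Delta$ apart.

**Lemma 1.** *For a sufficiently large constant $\Lambda$ and all sufficiently small $H$, the following hold in every burst.*

*(a) Each scan ends in the first half of its frame. Until it ends, $\mu$ stays within $\Delta$ of its value at the start of the frame.*

*(b) Each corner level of customer $j$, read at the starts of the frames, is within $\Delta$ of a $j$-parabola with $|\alpha|,|\beta|\le S-1$. We call this parabola its track.*

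*(c) For $j\ne l$, a $j$-parabola and an $l$-parabola are within $102Q\Delta$ of each other in at most two frames.*

*(d) For any two scenarios, more than half of the frames are clean. This means that, at the start of the frame, corner levels of different customers, taken from either scenario, are at least $100Q\Delta$ apart.*

**Proof.** The implied constants in this proof do not depend on $\Lambda$. Part (a) follows from the bound on the scan duration.

For (b), freeze $\mu$ and $p$ on the right of (A.1) at the start of the burst. Replacing the scan by $w=0$ changes the integral over a frame by $O(\Delta/\Lambda^2)$. Hence the increment of $\mu$ over frame $q$ is

$$v+\frac{q\tau}{2Q}g+O(\tau^2+\Delta/\Lambda^2),$$

where $v=O(\tau)$ does not depend on $q$. Summing shows that, at the start of frame $q$, $\mu$ equals an affine function of $q$ plus $q^2\tau g/(4Q)$, with error $O(\Lambda^2\Delta^2+\Delta/\Lambda^2)$. This error is at most $\Delta$ if we take first $\Lambda$ large and then $H$ small. Also $\beta=O(\tau)$, and $\alpha$ is within $O(\tau)$ of a corner level.

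For (c), suppose the bound holds at three integers. The second divided difference gives

$$\Lambda\Delta|g_j-g_l|/(4Q)\le306Q\Delta,$$

which is false for large $\Lambda$ by Assumption 2.

For (d), there are at most $2n_\phi^2$ pairs of corner levels. By (b) and (c), each pair spoils at most two frames, and $4n_\phi^2<Q/2$. ∎

From now on $\Lambda$ is fixed, so $H$ is a constant multiple of $\Delta^2$ and $P=O(\Delta)$.

**Lemma 2.** *Take two consecutive levels at or below $\ell$ and two at or above $\ell$, all within $7\Delta$ of $\ell$. Let $\mathcal Df$ be the line interpolating $f$ at the upper pair minus the line interpolating $f$ at the lower pair. Suppose that $f(s)-\gamma(s-\ell)_+$ has an $O(1)$-Lipschitz derivative between the outer levels, where $\gamma=0$ is allowed. Then*

$$\mathcal Df(s)=\gamma(s-\ell)+O(\Delta^2)\qquad\text{for }|s-\ell|\le7\Delta .$$

*This remains true if the four values of $f$ have errors $O(\Delta^2)$.*

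**Proof.** The number $\mathcal Df(s)$ is a combination of the four values with bounded coefficients. It vanishes for affine $f$ and equals $s-\ell$ for $f=(\cdot-\ell)_+$. Apply Taylor's theorem to $f-\gamma(\cdot-\ell)_+$. ∎

**Lemma 3.** *Let $I$ be an interval of length at most $3P$, and let $\mu^\circ$ be a constant vector with $|\mu-\mu^\circ|=O(\Delta)$ on $I$. Then $\mu-\int G\phi(\mu^\circ+w\mathbf 1)$ is within $O(\Delta^2)$ of an affine function on $I$.*

**Proof.** By (A.1), its derivative is within $O(\Delta)$ of a constant, and $I$ has length $O(\Delta)$. ∎

We now follow the decoder of an unattacked meter $i$.

*D1.* The first and last samples of a step are at least $H/3$ apart, so $\eta$ and $d$ contribute $O(\nu/H)=O(H)$ to $r_n$. By (A.1), for every $t$ within $10H$ of step $n$,

$$r_n=p_i(t)+G_i\phi(\mu(t)+s_n\mathbf 1)+O(\Delta^2).\tag{A.2}$$

The statistic in D1 is $\Delta$ times the slope of the line difference in Lemma 2.

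Let $t$ be the start of step $n$. If $[s_{n-1},s_{n+2}]$ contains no corner level of $\mu(t)$, the statistic is $O(\Delta^2)$ and $s_n$ is not marked. Every mark is therefore within $3\Delta$ of a corner level at the start of the frame, and within $4\Delta$ of a track.

Conversely, suppose the corner levels at the start of a frame are at least $8\Delta$ apart. Fix one of them, belonging to customer $j$ and with slope jump $\gamma$. Let $t$ be the start of the step whose level is nearest to it, and let $\ell$ be its position at time $t$. Choose $n$ with $s_n\le\ell<s_{n+1}$. By (A.2) and Lemma 2, the statistic at $n$ is $G_{ij}\gamma\Delta+O(\Delta^2)$. Since $G_{ij}\gamma\ne0$, the level $s_n$ is marked. It is within $2\Delta$ of the chosen corner level.

*D2.* Rounding a track to the search grid moves it by at most $\Delta$. The rounded track is then within $4\Delta$ of a mark in every clean frame, so it is kept.

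Any kept $j$-parabola is within $8\Delta$ of some track in more than $2n_\phi$ frames. It is therefore within $8\Delta$ of one and the same track in three frames. By Lemma 1(c), that track belongs to customer $j$. Their difference is affine, with slope at most $16\Delta$ in magnitude, so it is at most $16Q\Delta$ in every frame.

The kept parabola with the smallest $\pi(1)$ must follow the track of $\kappa_j$, because the other tracks of customer $j$ lie more than $98Q\Delta$ above it. Thus $\mu^\circ(q)$ is within $17Q\Delta$ of $\mu$ at the start of frame $q$.

*D3.* Every clean frame qualifies. In any qualifying frame the true corner levels are at least $16Q\Delta$ apart, so the required marks exist. Every mark is within $20Q\Delta$ of the estimate of the corner level that caused it, and these estimates are at least $50Q\Delta$ apart. The mark chosen for $j$ is therefore caused by $\kappa_j$.

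At the start $t$ of that step, $\ell=\kappa_j-\mu_j(t)$ lies in $[s_{n-1},s_{n+2}]$ and is the only corner level in $[s_{n-2},s_{n+3}]$. By Lemma 2, the two lines differ by $G_{ij}\gamma(s-\ell)+O(\Delta^2)$ near $\ell$. Hence $\hat\ell=\ell+O(\Delta^2)$.

*D4.* The interval from the start of the earlier burst to $t$ has length at most $3P$. The two recorded times for each $j$ are at least $P/2$ apart. Lemma 3 and linear extrapolation give $f(t)+W(t)=\mu(t)+O(\Delta^2)$.

Since $|m-\mu|\le\nu$, this proves the single-meter bound. A median lies between two honest outputs when the honest meters form a majority, which gives (2). The bound (3) follows because $A$ is Hurwitz and $\phi$ is Lipschitz.

No step compares the sampling times of different meters. Finally, D2 tests $O(NQS^2/\Delta^2)$ parabolas against $O(QS/\Delta)$ marks, and the other operations are also polynomial. ∎

## Appendix B. Proof of Theorem 2

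Put $h=\bar T$, so that $\nu\le h^2$ and $h\le\Delta^2$. We show that a wrong scenario responds to a change of widths that leaves the true state almost unchanged. The attacker then cannot predict its packets.

A *stencil* is a vector $D=(D^n)$, indexed by the levels, with the following properties:

- It has at most four nonzero entries, whose levels span at most $7\Delta$.
- It satisfies $\sum_n|D^n|\le c_0$.
- The sum $Df:=\sum_nD^nf(s_n)$ vanishes for every affine $f$.

The constant $c_0$ is fixed large enough for Step 1.

Let $\mu$ belong to the true scenario and $\mu'$ to another solution. At a sampling time $t_k$, write

$$F(s)=\phi(\mu(t_k)+s\mathbf 1),\qquad F'(s)=\phi(\mu'(t_k)+s\mathbf 1).$$

Primes label the second solution and do not denote derivatives. An interval $[t_k,t_{k+1}]$ of a scan *$\lambda$-exposes* $\mu'$ if there are stencils $D_0,\dots,D_N$, with $D_0$ supported on the long slots, such that for all $i,l\in[N]$,

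$$|D_lF-\Delta e_l|\le c_0\Delta^2,\qquad |D_0F|\le c_0\Delta^2,\qquad |G_iD_0F'|\ge\lambda\Delta^2.\tag{B.1}$$

This is a closed condition on $(\mu(t_k),\mu'(t_k))$.

**Step 1: a wrong scenario is exposed.** *For each $\lambda$ there is $\lambda_1$ such that the following holds for small $H$. If a scenario has $|\mu_j'-\mu_j|>\lambda_1\Delta^2$ throughout a burst, for some $j$, then all intervals of some step of that burst $2\lambda$-expose it.*

The difference $\mu_j'-\mu_j$ has constant sign on the burst. Let $\kappa$ be the smallest corner of $\phi_j$ if the sign is positive, and the largest otherwise. Let $\gamma$ be its slope jump. In a clean frame, take the step whose level is nearest to the value of $\kappa-\mu_j'$ at the start of the frame.

At the start $t_k$ of any interval of this step, put $\ell=\kappa-\mu_j(t_k)$ and $\ell'=\kappa-\mu_j'(t_k)$. Choose $n$ with $s_n\le\ell'<s_{n+1}$. By Lemma 1(a), the corner levels of different customers are still at least $98Q\Delta$ apart. We define $D_0$ through Lemma 2.

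- If $|\ell-\ell'|\le2\Delta$, use the levels $s_{n-3},s_{n-2},s_{n+3},s_{n+4}$ and evaluate at $\ell$.
- Otherwise, use $s_{n-1},s_n,s_{n+1},s_{n+2}$ and evaluate at $\ell'+\Delta$. By the choice of $\kappa$, $F_j$ has no corner between these levels.

In both cases the levels used have long slots, and

$$D_0F=O(\Delta^2),\qquad D_0F'=\pm\gamma\min\{|\ell-\ell'|,\Delta_*\}\,e_j+O(\Delta^2),$$

where $\Delta_*=2\Delta$ in the first case and $\Delta_*=\Delta$ in the second. Every $G_{ij}$ is nonzero, so $|G_iD_0F'|\ge2\lambda\Delta^2$ when $\lambda_1$ is large and $\lambda_1\Delta\le1$.

To obtain $D_l$, apply Lemma 2 to the four levels around a corner of $F_l$. Evaluate at distance $\Delta$ above the corner and divide by the slope jump.

**Step 2: an exposed solution cannot be imitated.** *Condition on the attacker's randomness and on all widths before $t_k$. Fix a second solution whose state at $t_k$ and input are thereby determined, and suppose it is $\lambda$-exposed. For fixed $c_1$, large $\lambda$ and small $H$,*

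$$\Pr\big(|y_i(t_{k+1})-\mu_i'(t_{k+1})|\le c_1h^2\big)\le c_2\lambda^{-1/2},\tag{B.2}$$

*where $c_2$ does not depend on $\lambda$, $K$ or $h$.*

Two width vectors $\omega,\tilde\omega$ give signals that differ on a set of measure at most $\|\omega-\tilde\omega\|_1$. By Grönwall's inequality, their states differ by $O(\|\omega-\tilde\omega\|_1)$ throughout the interval. Also $m=\mu(t_k)+O(h)$ there. Integrating (1) gives

$$x(t_{k+1};\omega)-x(t_{k+1};\tilde\omega)=B\sum_n(\omega_n-\tilde\omega_n)\big(F(s_n)-F(0)\big)+O(h\|\omega-\tilde\omega\|_1).\tag{B.3}$$

The same holds for $x'$ with $F'$.

Let $\sigma=\lambda^{-1/2}$. Consider the shifted widths $\omega+\sum_{l=0}^N\xi_lD_l$, where $\xi$ is independent of $\omega$ and uniform on the box

$$|\xi_0|\le\sigma h,\qquad|\xi_l|\le\sigma h\Delta\quad(l\ge1).$$

Long slots have length at least $ch$, and all slots have length at least $ch\Delta$. At most $4(N+1)$ widths move, each by a fraction $O(\sigma)$ of its slot. The shift therefore changes the law of $\omega$ by $O(\sigma)$ in total variation. Moreover, except with probability $O(\sigma)$, all shifts of $\omega$ are valid width vectors. It suffices to fix such an $\omega$ and bound the probability over $\xi$.

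Set

$$\beta_l=G_iD_lF',\qquad Y=B^{-1}x(t_{k+1}),\qquad Z=\mu_i'(t_{k+1})-\sum_{l\ge1}\beta_lY_l/\Delta .$$

Stencils annihilate constants and $F'$ is Lipschitz, so $\beta_l=O(\Delta)$. By (B.1) and (B.3), an increment $\delta\xi$ produces the increments

$$\delta Y_l=\Delta\,\delta\xi_l+O(\Delta^2|\delta\xi|),\qquad \delta Z=\beta_0\,\delta\xi_0+O(\Delta^2|\delta\xi|).$$

Thus $\Psi(\xi)=(Z/\beta_0,\,Y/\Delta)$ differs from the identity by a map with Lipschitz constant $O(1/\lambda+\Delta)\le1/2$. So $\Psi$ is injective and has a 2-Lipschitz inverse. On the box, $Y/\Delta$ ranges over a cube of side $O(\sigma h\Delta)$.

By Assumption 5, the packet is a function of $Y$. On the event in (B.2), $Z/\beta_0$ therefore lies in an interval determined by $Y$, of length at most $2c_1h^2/(\lambda\Delta^2)\le2c_1h/\lambda$. By Fubini's theorem, the image of this event under $\Psi$ has volume $O((\sigma h\Delta)^Nh/\lambda)$. The event itself obeys the same bound, since $\Psi^{-1}$ is Lipschitz.

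Dividing by the volume of the box gives $O(1/(\sigma\lambda))$. Adding $O(\sigma)$ proves (B.2).

**Step 3: all false scenarios at once.** The estimator chooses its scenario after seeing the widths, so we discretize the possibilities, following Kolmogorov and Tikhomirov (1959).

Fix a step. It lasts at most $Kh\le1$. Round to multiples of $h^2$ both the state at its start and the values of the input at $K+1$ points spaced by $h$. The state and the first two input values have $O(h^{-6N})$ possibilities. Each further value has $O(1)$ possibilities, because second differences are $O(h^2)$. There are thus at most $c_3^Kh^{-6N}$ classes.

Choose in advance one state and one input from each class, and solve (1) with $d=0$. Call the result a *representative*. Two inputs in one class differ by $O(h^2)$ on the step. By Grönwall's inequality, for any widths, every scenario has $\mu'$ within $O(h^2)$ of that of a representative. Fix $c_1$ so that a packet within $\nu$ of a scenario's voltage is within $c_1h^2$ of its representative.

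Divide the $K$ intervals of a step into $K/J$ blocks of $J$ consecutive intervals. Let $\mathcal E$ be the event that the following holds for some step of the last two completed bursts and some representative. Every block contains an interval that $\lambda$-exposes the representative and ends with a packet within $c_1h^2$ of it.

There are $2QM\le1/h$ steps and $(JN)^{K/J}$ ways to choose the packets. Exposure of a representative is determined before the widths of that interval are drawn. Successive conditioning and (B.2) give

$$\Pr(\mathcal E)\le h^{-6N-1}\big(c_3^JJNc_2\lambda^{-1/2}\big)^{K/J}.$$

Fix $\lambda$ so that the bracket is at most $1/e$. The definition of $K$ gives $\Pr(\mathcal E)\le\varepsilon$.

Suppose $\mathcal E$ does not occur, and let $\mu'$ belong to a consistent scenario. If all intervals of a step of these two bursts $2\lambda$-exposed it, they would $\lambda$-expose its representative, since the two differ by $O(h^2)$. Consistency would then imply $\mathcal E$. By Step 1, each of the two bursts therefore contains, for every $j$, a time at which $|\mu_j'-\mu_j|\le\lambda_1\Delta^2$.

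It follows that $\mu'-\mu=O(\Delta)$ from the start of the earlier burst until $t$. Apply Lemma 3 to both scenarios with $\mu^\circ=\mu(t)$. The integrals cancel, so $\mu'-\mu$ is within $O(\Delta^2)$ of an affine function. Each coordinate of that function is $O(\Delta^2)$ at two times at least $P/2$ apart, and hence also at $t$. Therefore

$$|\hat m(t)-m(t)|=O(\Delta^2)=O(Kh),$$

which is (4). ∎
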